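# Exact Limits on the Monotonicity of Voltage Dynamics in Power Systems: The 40% Reversal Law

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Shedding load or raising a voltage reference is expected to raise every bus voltage at every instant. This paper determines when this is true, and how badly it can fail, for synchronous generators and grid-forming converters in the decoupled (constant-angle) voltage model. An explicit local gain limit is derived first. It guarantees input-output monotonicity of the nonlinear model and cannot be relaxed. Next, the linearized response beyond this limit is studied. For lossless networks with $N$ regulating devices and instantaneous exciters, the exact worst-case voltage after load shedding is found in closed form. Every voltage deviation stays between $-\kappa$ and $1$ times its own initial jump, where $\kappa=-\min J_0=0.4027\ldots$ and $J_0$ is the Bessel function. With losses, exciter lags and mixed devices, the same bounds hold relative to an explicit monotone comparison system. Finally, the constant is shown to be a fundamental limit. No stable finite-order linear local controller that improves steady-state regulation has a worst-case reversal below $\kappa$ over all networks.**

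## I. Introduction

Voltage control rests on an order relation: more reactive support should give higher voltages. When this relation holds along trajectories, a few simulations bound a continuum of scenarios, and an emergency action cannot depress the voltage elsewhere.

Monotone system theory [3] is the natural language for this property. In [2], the voltage subsystem was split into two monotone systems in negative feedback. Li, Liao, Zhang, Zhang and Gan [1] included grid-forming (GFM) converters alongside synchronous generators (SGs), and found the reduced-order model to be cooperative at low excitation gains. At high gains the model is competitive. They argued that monotonicity persists there, by neglecting small coupling terms and by approximating the response to load shedding by its initial jump. The exact condition was left open.

Related results concern other regimes. Static reactive power flow was analyzed through M-matrices in [6], and an exact static monotonicity threshold for a single branch was given in [4]. In [5], cooperativity was assumed in order to trap the trajectories of a slow voltage loop. Transient bounds for classes of passive networks go back to [7]. Frequency-domain limitations for long strings of controllers were established in [8], [9]. To our knowledge, the worst-case wrong-way voltage transient has not been determined.

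This paper answers the question of [1] in the decoupled model of Section II, where all angles are constant and the instantaneous network matrix is a nonsingular M-matrix.

1. Input-output monotonicity on all networks has an exact local gain limit, exciter lag included. If there are at least two devices and all have high gains, monotonicity fails on *every* stable connected network (Theorem 1).
2. For linearized lossless networks with $N$ regulating devices and instantaneous exciters, the worst voltage after load shedding is found exactly. This gives the exact gains for which load shedding never lowers a voltage on any such network (Theorem 2).
3. In the linearized model with losses, lags and arbitrary gains, the reversal is at most $40.28\%$ of a monotone comparison response (Theorem 3). A companion bound covers reference steps in the setting of item 2 (Theorem 4).
4. Relative to the initial jump, no stable finite-order linear local regulator has a smaller worst case over all networks (Theorem 5).

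Three borrowed ideas are used. The Laguerre form of the response of identical high-pass stages is classical. The Bessel kernel is the one used for inverses of semigroup generators [10]. The expansion in Theorem 3 is the random-walk representation of [11].

Section II gives the model and Section III the gain limit. Section IV solves an extremal problem for cascades, and Section V applies it to power systems. Examples and conclusions follow.

## II. The Model of the Voltage Subsystem

### A. The Models of SGs and GFM Converters

Both devices of [1] have the form

$$T\dot E=\varphi(E,V)+E_f+w,\qquad \tau\dot E_f=K(V^{\rm ref}-V)-E_f,\qquad I=bE-y^\infty V. \tag{1}$$

Here $E$ is the internal voltage, $E_f$ the excitation, $V$ the terminal voltage magnitude, and $I=Q/V$ the reactive current. Setting $\tau=0$ gives the reduced-order model. Let $\alpha$ be the angle between the internal and terminal voltages.

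For an SG, $(T,\tau,K,w)=(T'_{d0},T_A,K_A,0)$ and

$$\varphi=\Big(\frac{x_d}{x_d'}-1\Big)V\cos\alpha-\frac{x_d}{x_d'}E,\quad b=\frac{\cos\alpha}{x_d'},\quad y^\infty=\frac{\cos^2\alpha}{x_d'}+\frac{\sin^2\alpha}{x_q}.$$

For a GFM converter, $(T,\tau,K,w)=(K_i,T_u,K_u,K_qQ_{\rm ref})$ and

$$\varphi=-\frac{K_qV(E\cos\alpha-V)}{x_l},\quad b=\frac{\cos\alpha}{x_l},\quad y^\infty=\frac1{x_l}.$$

Define $a=\partial\varphi/\partial V$ and $p=-T^{-1}\partial\varphi/\partial E$. The quantities $a,p,b,K$ are assumed positive.

### B. The Model of the Network

Each bus carries at most one device. At the other buses the device terms are zero. The load at bus $i$ draws the reactive current $D_i(V_i,u_i)$, a $C^1$ function that is nonincreasing in the amount shed $u_i$. With admittance matrix $\mathbf Y$ and bus angles $\theta_i$, the reactive balance is

$$\sum_kL_{ik}V_k=I_i-D_i(V_i,u_i),\qquad L_{ik}=\operatorname{Im}\big(\overline{\mathbf Y}_{ik}e^{\mathrm i(\theta_i-\theta_k)}\big). \tag{2}$$

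*Standing assumptions*: All angles are constant. The matrix $L$ is irreducible, with nonpositive off-diagonal entries. With $d_i=\partial D_i/\partial V_i$, the matrix

$$M=L+\operatorname{diag}(y_i^\infty+d_i)$$

is a nonsingular M-matrix, so the instantaneous sensitivity $M^{-1}$ is entrywise positive.

The first assumption is the usual active/reactive decoupling, whereas [1] freezes only the internal angles. It is exact, even with the swing equations, in a lossless system with equal angles and no active power. In any lossless network, $M$ is symmetric.

Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. Principal submatrices and Schur complements of a nonsingular M-matrix are again such matrices. Increasing the diagonal preserves the class and decreases the inverse [12].

### C. The Admittance Form

Linearize at an equilibrium. Let $v$ be the voltage deviation and $q$ the reactive current released by load shedding. With $w$ fixed, the Laplace transforms satisfy

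$$\big(M+G(s)\big)\hat v=\hat q+\operatorname{diag}(\zeta_i(s))\,\hat v^{\rm ref},\qquad G=\operatorname{diag}(g_i), \tag{3}$$

where, for each device,

$$\zeta(s)=\frac{bK}{T(s+p)(1+\tau s)},\qquad g(s)=\zeta(s)\Big(1-\frac{a(1+\tau s)}{K}\Big). \tag{4}$$

Responses start from the equilibrium, so $v(0^+)=M^{-1}q(0^+)$. For SGs with constant-current and constant-impedance loads, (3) is exact for shedding steps of any size, provided $M$ is the post-shedding matrix.

Call $y(s)=y^\infty+g(s)$ the admittance of the device and $y(0)/y^\infty$ its *regulation ratio*. This ratio exceeds one exactly when $K>a$. For an SG with $\alpha=0$ it equals $(1+K_A)x_d'/x_d$.

A function is of *RL type* if it is a finite sum $\sum_l c_l/(s+p_l)$ with $c_l,p_l>0$. When $\tau=0$ and $K>a$, the function $g$ is of RL type.

## III. The Exact Gain Limit for Input-Output Monotonicity

*Definition 1*: The system (1), (2) is *input-output monotone* on a region if any two solutions in that region, with the same initial state and ordered piecewise continuous inputs $(V^{\rm ref},w,u)$, have correspondingly ordered bus voltages at all times.

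*Theorem 1*:

(a) Suppose that, on a box of values of $(E,V,u)$, we have $a_i\ge\underline a_i>0$, $p_i\le\bar p_i$ and $d_i\ge\underline d_i$, and that $L+\operatorname{diag}(y_i^\infty+\underline d_i)$ is a nonsingular M-matrix. The nonlinear system is input-output monotone on this box if every device satisfies

$$K\le\underline a\,(1-\bar p\,\tau). \tag{5}$$

(b) Suppose a device has $K>a(1-p\tau)$ at its operating point. Then some stable network with two copies of it is not input-output monotone in any neighborhood of its equilibrium.

(c) Suppose there are at least two devices, all with $K>a$, at an equilibrium with asymptotically stable linearization. Then the system is not input-output monotone in any neighborhood of it.

In (b) and (c), the failure occurs with reference inputs alone.

*Proof*: (a) Let $e$, $v$, $\Delta V^{\rm ref}\ge0$ and $\Delta w\ge0$ be the differences between two solutions. For each device, write the difference of the excitations as $z_+-z$, where

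$$\tau\dot z_+=K\Delta V^{\rm ref}-z_+,\qquad \tau\dot z=Kv-z,$$

with zero initial values when $\tau>0$. Then $z_+\ge0$. The mean value theorem gives

$$T\dot e=-Tp(t)e+a(t)v-z+z_++\Delta w,$$

with $p(t)\le\bar p$ and $a(t)\ge\underline a$.

By (5), $\bar p\tau<1$. Put $c=\tau/(1-\bar p\tau)$ and $\chi=Te-cz$. Then

$$\dot\chi=-p(t)\chi+\Big(\frac{1-p(t)\tau}{1-\bar p\tau}-1\Big)z+\Big(a(t)-\frac{K}{1-\bar p\tau}\Big)v+z_++\Delta w .$$

Both bracketed coefficients are nonnegative. If $\tau=0$, the variable $z$ drops out.

Equation (2) gives $v=M(t)^{-1}(\operatorname{diag}(b_i)e+q)$, with $M(t)^{-1}\ge0$ and $q\ge0$. Also $e=(\chi+cz)/T$ for each device. Hence the variables $(\chi,z)$ obey a linear system with nonnegative off-diagonal coefficients, nonnegative forcing and zero initial state. They remain nonnegative, and so does $v$.

(b), (c) Let $p_0$ be the smallest of all the rates $p_k$ and $1/\tau_k$, attained at device $i$. Take another device $j$. In both cases every device has $K>a(1-p\tau)$. By (4), for each device attaining $p_0$, we have $\zeta(s)\to+\infty$ as $s\downarrow-p_0$, and $g/\zeta$ has a positive limit. For the other devices, $g$ and $\zeta$ stay bounded.

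We claim that there is a nonsingular M-matrix $M_0$ such that $M+G(s)-M_0$ is diagonal and nonnegative for $-p_0<s\le0$. In (c), take $M_0=M$, since $g_k\ge0$ on this interval. In (b), join the two copies by a line and tie each to an infinite bus. Stiff ties make the diagonal of $M$ as large as desired. The function $g$ is bounded below on $(-p_0,0]$ and bounded on $\operatorname{Re}s\ge0$, so stiff ties give both the claim and stability.

Write $M+G=\Delta-P$, where $\Delta$ is the diagonal part and $P\ge0$. On $(-p_0,0]$, the matrix $Z=(M+G)^{-1}$ satisfies $0\le Z\le M_0^{-1}$ and

$$Z=\Delta^{-1}+\Delta^{-1}(P+PZP)\Delta^{-1}.$$

The transfer function from $V_j^{\rm ref}$ to $V_i$ is $H=Z_{ij}\zeta_j$. For a constant $C$,

$$0\le H(s)\le\frac{C}{\Delta_i(s)}\cdot\frac{\zeta_j(s)}{\Delta_j(s)}\longrightarrow0\qquad(s\downarrow-p_0). \tag{6}$$

Moreover $H(0)>0$, and $H$ has no pole in $(-p_0,\infty)$.

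If the system were monotone, differentiation with respect to the input amplitude would show that $H$ has a nonnegative impulse response. The abscissa of convergence of the Laplace transform of a nonnegative function is a singular point [13, Ch. II, Thm. 5b]. The transform would therefore converge, and be nonincreasing, on $(-p_0,\infty)$. This contradicts (6) and $H(0)>0$. ∎

For an SG, with $T_d'=T'_{d0}x_d'/x_d$, the limit reads

$$K_A\le\Big(\frac{x_d}{x_d'}-1\Big)\Big(1-\frac{T_A}{T_d'}\Big)\cos\alpha .$$

*Remark 1*: The high-gain failure also occurs in the reduced model of [1], with its complex network equations. At an equilibrium, let its Jacobian $J$ have order at least two and negative off-diagonal entries, and let $C=\partial|V|/\partial E$ have full column rank. The reference input matrix is positive diagonal, so monotonicity would give $Ce^{Jt}\ge0$.

By the Perron–Frobenius theorem, $Jx=\lambda x$ for some $x>0$, and all other eigenvalues have real part greater than $\lambda$. But $Ce^{Jt}x=e^{\lambda t}Cx$ would force $Ce^{Jt}=O(e^{\lambda t})$, hence $e^{Jt}=O(e^{\lambda t})$, which is impossible. The high-gain conclusion of [1, Sec. V-C] can therefore hold only approximately.

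## IV. Step Responses of Cascaded Lead Stages

This section solves the scalar problem to which networks will be reduced. For $F$ analytic on $|s|\ge R$, including infinity, the unit step response is

$$\langle F\rangle(t)=\frac1{2\pi\mathrm i}\oint_{|s|=R}e^{st}F(s)\frac{ds}s .$$

Uniform convergence on the circle thus implies convergence of step responses. Termwise integration gives

$$\langle e^{-c/s}\rangle(t)=J_0(2\sqrt{ct})\in[-\kappa,1]\quad(c\ge0),\qquad \kappa:=-\min_{x\ge0}J_0(x)=0.4027\ldots \tag{7}$$

Fix $r\in(1,\infty]$ and put $\varepsilon=1/r$ and $\gamma=1/(1-\varepsilon)$. For $\lambda\ge0$ define

$$h_\lambda=\frac s{s+\lambda},\qquad A_\lambda=\varepsilon+(1-\varepsilon)h_\lambda=\frac{s+\varepsilon\lambda}{s+\lambda}.$$

In particular $h_0=A_0=1$. Let

$$\mathcal L_N(x)=\sum_{k=0}^{N-1}\binom N{k+1}\frac{(-x)^k}{k!}$$

be the Laguerre polynomial $L^{(1)}_{N-1}$. Its zeros are positive and simple [14]. Let $\xi_N$ be the smallest one, with $\xi_1=\infty$, and define

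$$m_N(r)=1-\int_0^{\xi_N}e^{-\gamma x}\mathcal L_N(x)\,dx. \tag{8}$$

*Lemma 1*: The function $\langle A_1^N\rangle$ has maximum $1$ and infimum $m_N(r)$ on $[0,\infty)$.

*Proof*: Expanding $A_1^N=(1-\gamma^{-1}/(s+1))^N$ gives

$$\langle A_1^N\rangle(t)=1-\int_0^{t/\gamma}e^{-\gamma x}\mathcal L_N(x)\,dx. \tag{9}$$

For $\gamma=1$ this is $\psi(t)=e^{-t}L^{(0)}_{N-1}(t)$, which satisfies $t\psi''+(1+t)\psi'+N\psi=0$. Following Sonin's method [14], observe that

$$\big(\psi^2+t\psi'^2/N\big)'=-(1+2t)\psi'^2/N .$$

Hence $|\psi|$ decreases along the sequence formed by $0$, the critical points and $\infty$. At a critical point $t\psi''=-N\psi$, so maxima are positive and minima are negative.

It follows that the successive lobes of $e^{-x}\mathcal L_N=-\psi'$ have decreasing areas. Multiplication by the nonincreasing factor $e^{-(\gamma-1)x}$ preserves this. The lobes alternate in sign, so the integral in (9) ranges between zero and the area of the first lobe. ∎

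The next lemma shows that equal stages are the worst.

*Lemma 2*: For all $\lambda_1,\dots,\lambda_N\ge0$ and $t\ge0$,

$$m_N(r)\le\langle A_{\lambda_1}\cdots A_{\lambda_N}\rangle(t)\le1 .$$

*Proof*: We first show that, for $\lambda_1<\lambda_2$,

$$A_{\lambda_1}A_{\lambda_2}=\int A_\lambda^2\,\mu(d\lambda), \tag{10}$$

where $\mu$ is a probability measure on $[0,\lambda_2]$ whose support contains $\lambda_2$.

Put $\beta=(1+\varepsilon)/(1-\varepsilon)$. Since $h_\lambda^2=h_\lambda+\lambda\,\partial_\lambda h_\lambda$,

$$A_\lambda^2=\varepsilon^2+(1-\varepsilon)^2\lambda^{1-\beta}\partial_\lambda(\lambda^\beta h_\lambda).$$

Let $\pi_k$ have density $\beta\lambda^{\beta-1}/\lambda_k^\beta$ on $[0,\lambda_k]$, or be the unit mass at $0$ if $\lambda_k=0$. Then

$$\int A_\lambda^2\,d\pi_k=\varepsilon^2+(1-\varepsilon^2)h_{\lambda_k}.$$

With $x=\lambda_1/\lambda_2$, partial fractions give

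$$A_{\lambda_1}A_{\lambda_2}=\varepsilon^2+(1-\varepsilon)(c_1h_{\lambda_1}+c_2h_{\lambda_2}),\qquad c_1=\frac{\varepsilon-x}{1-x},\quad c_2=\frac{1-\varepsilon x}{1-x}.$$

As $c_1+c_2=1+\varepsilon$, the measure $\mu=(c_1\pi_1+c_2\pi_2)/(1+\varepsilon)$ has mass one and satisfies (10). Its density on $(\lambda_1,\lambda_2]$ is positive.

If $x\le\varepsilon$, then $\mu\ge0$ is clear. If $x>\varepsilon$, nonnegativity on $[0,\lambda_1]$ is equivalent to

$$\omega(x):=\beta\log x+\log(1-\varepsilon x)-\log(x-\varepsilon)\ge0 .$$

Because $(x-\varepsilon)(1-\varepsilon x)\le x(1-\varepsilon)^2$,

$$\omega'(x)=\frac\beta x-\frac{1-\varepsilon^2}{(x-\varepsilon)(1-\varepsilon x)}\le0 .$$

Since $\omega(1)=0$, we get $\omega\ge0$ on $(\varepsilon,1]$, as required.

Now fix $t$ and regard the step response as a continuous symmetric function on a cube $[0,\Lambda]^N$. Among its minimizers, choose one with the largest coordinate sum. If two coordinates satisfied $\lambda_1<\lambda_2$, then (10) would show that replacing both by $\lambda_2$ gives another minimizer with a larger sum. So all coordinates equal some $\lambda$, and the minimum is $\langle A_1^N\rangle(\lambda t)$. The same argument applies to the maximum, and Lemma 1 finishes the proof. ∎

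*Lemma 3*:

(a) For each $r\in(1,\infty]$, $m_N(r)\downarrow-\kappa$ as $N\to\infty$.

(b) For $N\ge2$, $m_N$ is strictly decreasing in $r$ and has a unique zero $r_N\in(1,\infty)$. Moreover $r_N\downarrow1$.

(c) If $\sigma$ is zero or of RL type, then $\langle e^{-\sigma}h_{\lambda_1}\cdots h_{\lambda_k}\rangle$ takes values in $[-\kappa,1]$ for every $k\ge0$.

*Proof*: By (8), $m_N$ is continuous and strictly decreasing in $r$. By Lemma 2 with $\lambda_N=0$, it is nonincreasing in $N$. The identity

$$h_1^N=\int_0^\infty e^{-c/s}\,\frac{c^{N-1}e^{-c}}{(N-1)!}\,dc$$

and (7) give $m_N(r)\ge m_N(\infty)\ge-\kappa$.

On the other hand, $A_1(Ns)^N\to e^{-1/(\gamma s)}$ uniformly on $|s|=1$. Hence $\langle A_1^N\rangle(t/N)\to J_0(2\sqrt{t/\gamma})$, which proves (a).

Part (b) follows, since $m_N(1^+)=1$ and $m_N(\infty)=\psi(\xi_N)<0$.

For (c), note that

$$e^{-c/(s+p)}=\lim_{l\to\infty}\Big(\frac{s+p}{s+p+c/l}\Big)^l$$

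uniformly on a large circle. Each factor is a convex combination of $h_0$ and $h_{p+c/l}$. Apply Lemma 2 with $r=\infty$, together with (a). ∎

## V. Voltage Trajectories Beyond the Gain Limit

This section concerns the linear model (3). A *shedding schedule* is a vector $q(t)\ge0$ whose entries are nondecreasing and right-continuous. It may involve many buses and many stages. References are fixed except in Section V-C.

### A. The Exact Worst Case under Load Shedding

*Theorem 2*: Let $M$ be symmetric. Let $g_k$ be of RL type at $N$ buses and zero elsewhere. Suppose that, for some $r\in(1,\infty)$,

$$G(0)\preceq(r-1)M. \tag{11}$$

(a) For every shedding schedule and all $t\ge0$,

$$m_N(r)\,M^{-1}q(t)\le v(t)\le M^{-1}q(t). \tag{12}$$

In particular, after a single step, $-\kappa\le m_N(r)\le v_i(t)/v_i(0^+)\le1$ at every bus.

(b) After a step at bus $j$ alone, $v_j$ is nonincreasing and $v_j(t)\ge v_j(0^+)/r$.

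(c) The constant $m_N(r)$ is best possible for every $N$ and $r$, even among chains of identical SGs with regulation ratio $r$.

*Proof*: Put $R(s)=M+G(s)$.

*1) Driving-point impedances.* Write $G=C(sI+\Lambda)^{-1}C^{\mathsf T}$, with $\Lambda$ positive diagonal. The Woodbury identity gives

$$R^{-1}=M^{-1}-M^{-1}C\,(sI+\Lambda+C^{\mathsf T}M^{-1}C)^{-1}C^{\mathsf T}M^{-1}. \tag{13}$$

The matrix $\Lambda+C^{\mathsf T}M^{-1}C$ is positive definite. Diagonalizing it shows that any diagonal entry $z$ of $R^{-1}$ has the form

$$\frac{z(s)}{z(\infty)}=1-\sum_l\omega_l\frac{\lambda_l}{s+\lambda_l},\qquad\omega_l\ge0,\quad\lambda_l>0 .$$

By (11), $R(0)^{-1}\succeq\varepsilon M^{-1}$, so $\sum_l\omega_l\le1-\varepsilon=1/\gamma$. Therefore

$$\frac{z(s)}{z(\infty)}=\Big(1-\gamma\sum_l\omega_l\Big)A_0+\sum_l\gamma\omega_lA_{\lambda_l} \tag{14}$$

is a convex combination of single stages. Since $\langle A_\lambda\rangle=\varepsilon+(1-\varepsilon)e^{-\lambda t}$, this proves (b). The hypotheses pass to principal submatrices of $R$, so (14) holds for them too.

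*2) Elimination of buses without devices.* Let $\mathcal D$ be the $N$ device buses and $\mathcal O$ the others. Put

$$X=\begin{bmatrix}I\\-M_{\mathcal{OO}}^{-1}M_{\mathcal{OD}}\end{bmatrix}\ge0,\qquad\tilde M=X^{\mathsf T}MX,\qquad\tilde R=\tilde M+G_{\mathcal{DD}} .$$

The Schur complement $\tilde M$ is a symmetric nonsingular M-matrix. Multiplying (11) by $X^{\mathsf T}$ and $X$ shows that $\tilde R$ satisfies the same hypotheses as $R$. Block inversion gives

$$R^{-1}=\operatorname{diag}(0,M_{\mathcal{OO}}^{-1})+X\tilde R^{-1}X^{\mathsf T}. \tag{15}$$

*3) Expansion over paths.* For $\mathcal J\subseteq\mathcal D$, let $Z^{\mathcal J}$ be the inverse of the corresponding principal submatrix of $\tilde R$. For distinct $i,j\in\mathcal J$, block inversion gives

$$Z^{\mathcal J}_{ij}=Z^{\mathcal J}_{ii}\sum_{k\in\mathcal J\setminus\{i\}}(-\tilde M_{ik})\,Z^{\mathcal J\setminus\{i\}}_{kj}.$$

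By induction, each entry of $\tilde R^{-1}$ is a nonnegative combination of products of at most $N$ driving-point impedances. Insert (14) and (15), and pad short products with $A_0=1$. This yields a finite sum

$$(R^{-1})_{ij}=\sum_lc_l\,A_{\lambda_{l1}}\cdots A_{\lambda_{lN}},\qquad c_l\ge0,\qquad\sum_lc_l=(M^{-1})_{ij}. \tag{16}$$

The last identity follows by letting $s\to\infty$.

Lemma 2 now gives $m_N(r)M^{-1}\le\langle R^{-1}\rangle(t)\le M^{-1}$. Convolution with the nonnegative measure $dq$ proves (12).

*4) Sharpness.* Place a device of admittance $y$ at each bus of an $N$-bus chain, with line susceptances $\eta$ and $d=0$. Let $\mu_k$ be the eigenvalues of the unit path Laplacian. Then $(R^{-1})_{N1}=\eta^{N-1}/\prod_k(y+\eta\mu_k)$. After a step at bus $1$,

$$\frac{v_N(t)}{v_N(0^+)}=\Big\langle\prod_{k=1}^N\frac{y^\infty+\eta\mu_k}{y+\eta\mu_k}\Big\rangle(t)\longrightarrow\big\langle(y^\infty/y)^N\big\rangle(t)\qquad(\eta\to0). \tag{17}$$

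For a reduced-order SG with $\alpha=0$ and ratio $r$, condition (11) holds and $y^\infty/y=A_{rp}$. Lemma 1 gives (c). ∎

If $L+\operatorname{diag}(d_i)\succeq0$, then (11) holds with $r$ equal to the largest regulation ratio. Lemma 3(b) therefore gives the following exact condition.

*Corollary 1*: Let $N\ge2$. Consider all systems with symmetric $L+\operatorname{diag}(d_i)\succeq0$ and $N$ devices of RL type with regulation ratios at most $r$. Load shedding never takes a voltage below its pre-shedding value in any of these systems if and only if $r\le r_N$.

Part (b) shows that, under the hypotheses of Theorem 2, no reversal is visible at the bus where the load is shed. It occurs only at other buses.

*Remark 2*: In (17), the signal at the far end is small. If unequal ratings and arbitrarily high gains are allowed, the reversal is also large relative to the largest jump in the network.

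Take $y_1=\eta+\eta/(s+p)$ and $y_k=\eta^{k+1}+\eta^k/(s+p)$ for $k\ge2$. Join buses $k-1$ and $k$ by the susceptance $\eta^k$, and apply the step $q_1=\eta$. Divide row $k$ of (3) by $\eta^k$ and let $\eta,p\to0$. The limit is triangular and gives $v_k=\langle h_1^k\rangle$. Thus every bus jumps by $1$ in the limit, and bus $N$ then falls to $m_N(\infty)$.

### B. Losses, Exciter Lags and Mixed Devices

Split each device as

$$g_k=\sigma_k-\nu_k, \tag{18}$$

where $\sigma_k$ is zero or of RL type, and $\nu_k$ is strictly proper and rational with a nonnegative impulse response.

Every stable strictly proper real rational $g$ has such a splitting. Indeed, its impulse response is bounded above by some $ce^{-p't}$ with $c,p'>0$, and one can take $\sigma=c/(s+p')$. For (4) with $\tau>0$ and $p\tau<1$,

$$g=\frac bT\Big(\frac K{1-p\tau}-a\Big)\frac1{s+p}-\frac{bK}{T(1-p\tau)}\cdot\frac1{s+1/\tau}.$$

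So one can take $\sigma=0$ when $K\le a(1-p\tau)$, and $\sigma$ equal to the first term otherwise.

*Theorem 3*: Let $M$ be any nonsingular M-matrix, and assume (18). For a shedding schedule $q$, define the comparison response $U$ by

$$\big(M-\operatorname{diag}(\nu_k)\big)\hat U=\hat q .$$

Then $U$ is nonnegative and nondecreasing, and

$$-\kappa\,U(t)\le v(t)\le U(t)\qquad(t\ge0). \tag{19}$$

*Proof*: Write $M=\Delta-P$, with $\Delta$ diagonal and $P\ge0$ off-diagonal. For a vector $z$, put $\Delta_z=\Delta+\operatorname{diag}z$. In the Neumann series $\sum_{l\ge0}(\Delta_z^{-1}P)^l\Delta_z^{-1}$, substitute

$$\frac1{\Delta_k+z_k}=\int_0^\infty e^{-\Delta_k\ell}e^{-z_k\ell}\,d\ell .$$

This gives

$$(M+\operatorname{diag}z)^{-1}=\int e^{-\ell\cdot z}\,\Pi(d\ell), \tag{20}$$

where $\Pi$ is an entrywise nonnegative matrix measure on the positive orthant, independent of $z$.

Choose $\delta>0$ such that $M-\delta I$ is a nonsingular M-matrix. Then (20) converges absolutely and uniformly for complex $|z_k|\le\delta$, being dominated by its value at $z_k=-\delta$. On a large circle, $|\sigma_k|+|\nu_k|\le\delta$. We may therefore take step responses under the integral:

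$$\langle(M+G)^{-1}\rangle=\int\langle e^{\ell\cdot\nu}e^{-\ell\cdot\sigma}\rangle\,d\Pi,\qquad\langle(M-\operatorname{diag}\nu)^{-1}\rangle=\int\langle e^{\ell\cdot\nu}\rangle\,d\Pi .$$

By its power series, $e^{\ell\cdot\nu}$ is the transform of a nonnegative measure. Thus $\langle e^{\ell\cdot\nu}\rangle$ is nonnegative and nondecreasing. By Lemma 3(c), $\langle e^{-\ell\cdot\sigma}\rangle$ lies in $[-\kappa,1]$. Convolving it with that measure gives

$$-\kappa\langle e^{\ell\cdot\nu}\rangle\le\langle e^{\ell\cdot\nu}e^{-\ell\cdot\sigma}\rangle\le\langle e^{\ell\cdot\nu}\rangle .$$

Integrate against $\Pi$ and convolve with $dq$. ∎

The constant is optimal by Theorem 2(c) and Lemma 3(a).

Suppose also that the $\nu_k$ are stable and that $M-\operatorname{diag}\nu(0)$ is a nonsingular M-matrix. Since $\langle e^{\ell\cdot\nu}\rangle\le e^{\ell\cdot\nu(0)}$, the same expansion gives

$$U(t)\le\big(M-\operatorname{diag}\nu(0)\big)^{-1}q(t).$$

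One static linear solve then bounds the whole transient at every bus.

### C. Reference Voltage Steps

*Theorem 4*: Let $M$ be symmetric, and let every device have $\tau=0$ and $K>a$. Apply a unit step to $V_j^{\rm ref}$. Let

$$W=\zeta_j(0)\big(M+g_j(0)\mathbf e_j\mathbf e_j^{\mathsf T}\big)^{-1}\mathbf e_j$$

be the steady-state response computed with all other internal voltages held constant. Then, for all $t\ge0$,

$$v_j(t)\ge0,\qquad-\kappa W\le v(t)\le W .$$

*Proof*: Write $\zeta_j=k/(s+p)$ and $g_j=c/(s+p)$, with $k,c>0$. Since $\zeta_j$ has a positive impulse response, Theorem 2(b) gives $v_j\ge0$.

Let $\mathcal O$ now denote all buses other than $j$. Define

$$\Phi_j=1,\qquad\Phi_{\mathcal O}=-R_{\mathcal{OO}}^{-1}M_{\mathcal Oj},\qquad y_*=M_{jj}-M_{j\mathcal O}R_{\mathcal{OO}}^{-1}M_{\mathcal Oj}.$$

Apply (13) and (16) to $R_{\mathcal{OO}}$; their proofs did not use irreducibility. The first gives $y_*=y_*^\infty+\sigma$, where $y_*^\infty>0$ and $\sigma$ is zero or of RL type. The second shows that $\Phi_i$ is a nonnegative combination of products of factors $h_\lambda$, with total weight $\Phi_i(\infty)$.

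For real $s>0$, the transfer function to $v_i$ is

$$\frac{k\,\Phi_i}{c+(s+p)y_*}=k\int_0^\infty e^{-\ell(c+py_*^\infty)}\;e^{-\ell sy_*}\;\big(\Phi_ie^{-\ell p\sigma}\big)\,d\ell .$$

With $\sigma=\sum_lc_l/(s+p_l)$, we have

$$sy_*=sy_*^\infty+\sum_lc_l-\sum_l\frac{c_lp_l}{s+p_l}.$$

Hence $e^{-\ell sy_*}$ is the transform of a nonnegative measure on $[0,\infty)$. Its mass is its value at $s=0$, namely one.

By Lemma 3(c), the step response of $\Phi_ie^{-\ell p\sigma}$ lies in $[-\kappa\Phi_i(\infty),\Phi_i(\infty)]$. Convolution with a probability measure preserves this interval. Integration over $\ell$ gives the claim, because $k\Phi_i(\infty)/(c+py_*^\infty)=W_i$. ∎

The vector $W$ does not depend on the other gains, and it stays bounded as the gain of device $j$ tends to infinity.

### D. A Limit for Arbitrary Linear Controllers

A converter can implement control laws far more elaborate than (1). The last theorem shows that linear local laws cannot improve the constant.

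*Definition 2*: A *regulator* is a proper real rational admittance $y$ such that $y^\infty=y(\infty)>0$, $y$ has no zero in $\operatorname{Re}s\ge0$, and $|y(0)|>y^\infty$. A pole at $s=0$ is allowed.

Thus an isolated regulator is stable, and its steady-state voltage deviation is smaller than its initial jump.

Consider all stable networks in which $L$ is the weighted Laplacian of a connected graph, $d=0$, and every bus carries $y$. The *reversal* $\rho(y)$ is the supremum of $-v_i(t)/v_i(0^+)$ over these networks, all shedding steps, all buses and all times.

*Theorem 5*: Every regulator has $\rho(y)\ge\kappa$, with equality if $y-y^\infty$ is of RL type. Consequently

$$\min_y\rho(y)=-\min_{x\ge0}J_0(x)=0.4027\ldots$$

Moreover, $\rho(y)=\infty$ if $|y(s)|<y^\infty$ at some point with $\operatorname{Re}s>0$.

*Proof*: Put $S=y^\infty/y$. Then $S$ is stable, $S(\infty)=1$ and $|S(0)|<1$. Suppose that $\rho=\rho(y)$ is finite.

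For fixed $N$ and small $\eta$, the chain in (17) is stable, because its modal transfer functions are $S/(y^\infty+\eta\mu_kS)$. Hence (17) gives

$$\langle S^N\rangle(t)+\rho\ge0\qquad\text{for all }N\text{ and }t. \tag{21}$$

Choose $x>0$ so small that $|S(x)|<1$. Taking Laplace transforms of the nonnegative function in (21) gives

$$\frac{|S(s)^N+\rho|}{|s|}\le\frac{S(x)^N+\rho}{x}\qquad(\operatorname{Re}s\ge x).$$

The right side is bounded in $N$, so $|S(s)|\le1$. Letting $x\downarrow0$ extends this to $\operatorname{Re}s>0$, which proves the last assertion.

Since $S$ is not constant, $S(s)=1-cs^{-m}+O(|s|^{-m-1})$ at infinity, with real $c\ne0$ and $m\ge1$. Letting $s\to\infty$ along rays, the bound $|S|\le1$ requires $c\cos m\vartheta\ge0$ for all $|\vartheta|<\pi/2$. This forces $m=1$ and $c>0$.

It follows that $S(Ns)^N\to e^{-c/s}$ uniformly on $|s|=1$, and so

$$\langle S^N\rangle(t/N)\longrightarrow J_0(2\sqrt{ct}).$$

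With (21), this yields $\rho\ge\kappa$. For RL type, Theorem 2 gives $\rho\le\kappa$. ∎

For reduced-order SGs the transition is therefore abrupt. There is no reversal when $K\le a$, and the worst case over networks is exactly $\kappa$ for every $K>a$.

If $\tau>0$, then (4) gives $y(s)<y^\infty$ for large real $s$. A regulator of this form has $\rho=\infty$. Hence the comparison response in Theorem 3 cannot be replaced by any fixed multiple of the initial jump.

## VI. Numerical Examples

The values in this section are evaluations of the closed forms above.

### A. The Constants

For two devices, (8) becomes

$$m_2(r)=\frac1{r^2}-\Big(1-\frac1r\Big)^2e^{-2r/(r-1)} .$$

Table I lists the limits. Its last row is the gain allowed by Corollary 1 for reduced-order SGs with $x_d/x_d'=6$ and $\alpha=0$.

TABLE I
Worst-case reversal and limiting gains

| Number of devices $N$ | 2 | 3 | 10 | $\to\infty$ |
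|---|---|---|---|---|
| Largest reversal $-m_N(\infty)$ | 0.135 | 0.206 | 0.334 | 0.403 |
| Limiting ratio $r_N$ | 4.59 | 2.63 | 1.32 | 1 |
| Limiting gain $6r_N-1$ | 26.5 | 14.8 | 6.9 | 5 |

### B. A Two-Machine System

Take two identical SGs with $x_d=1.8$, $x_d'=0.3$, $T'_{d0}=6$ s, $K_A=200$ and $T_A=0$. Join them by a line of reactance $0.6$, with no active power flow. The regulation ratio is $33.5$. After a constant-current reactive load is shed at bus 1,

$$\frac{v_2(t)}{v_2(0^+)}\approx0.0017+1.9403\,e^{-33.5t}-0.9420\,e^{-17.25t}.$$

The initial and final values are both positive, and the modes are real and stable. Nevertheless the ratio reaches $-0.103$ at $t=85$ ms. The bound of Theorem 2 is $m_2(33.5)=-0.119$, so these ordinary machine parameters come close to the worst case.

## VII. Conclusions

In the decoupled voltage model, input-output monotonicity on all networks ends at the gain $K=a(1-p\tau)$. Beyond this gain, the linearized response to load shedding stays between $-\kappa$ and $1$ times a monotone comparison response. For lossless networks of reduced-order regulating devices, the comparison response is the initial jump, and the exact worst case is (8). No stable finite-order linear local regulator improves on $\kappa$ over all networks.

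The bounds do not cover angle swings, limiters or converter mode switching. Above the gain limit, large disturbances with constant-power loads or nonlinear converter dynamics also remain open.

## References

[1] Z. Li, S. Liao, Q. Zhang, X. Zhang, and D. Gan, "On the input-output monotonicity of voltage dynamics of power system with grid-forming converters," arXiv:2505.13838, 2025.

[2] "A new decomposition strategy for analyzing large-scale systems such as power systems," arXiv:2212.01859, 2022.

[3] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 10, 2003.

[4] M. Mešter, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988, 2026.

[5] V. Venkatasubramanian, "Mechanism of the April 28, 2025 Iberian overvoltage collapse," arXiv:2612.27637, 2026.

[6] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Voltage collapse in complex power grids," *Nature Commun.*, vol. 7, 10790, 2016.

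[7] A. H. Zemanian, "Bounds existing on the time and frequency responses of various types of networks," *Proc. IRE*, vol. 42, pp. 835–839, 1954.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[9] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230, 2018.

[10] H. Zwart, "Growth estimates for exp(A⁻¹t) on a Hilbert space," *Semigroup Forum*, vol. 74, 2007.

[11] D. Brydges, J. Fröhlich, and T. Spencer, "The random walk representation of classical spin systems and correlation inequalities," *Commun. Math. Phys.*, vol. 83, 1982.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] D. V. Widder, *The Laplace Transform*. Princeton Univ. Press, 1941.

[14] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.
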